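# Self-normalized deviations under conditional symmetry: the exact order of the tail and the critical exponent β = 3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S_k=\xi_1+\dots+\xi_k$ and $V_n(\beta)=(\sum_{i\le n}|\xi_i|^\beta)^{1/\beta}$. For independent symmetric summands and $\beta\ge2$, Fan bounded $\mathbf P(\max_{k\le n}S_k/V_n(\beta)\ge x)$ by the Chernoff bound $B_n(\beta,x)$ of the simple random walk. We show how far this inequality extends to conditionally symmetric summands. With $x=un^{1-1/\beta}$, the largest value of the probability is of order
$$(1+nu^2)^{\frac{\kappa(u)}{\beta-1}-\frac12}\,B_n(\beta,x),\qquad \kappa(u)=\frac{(1-u^2)\operatorname{artanh}u}{u}.$$
This holds uniformly for $u$ bounded away from $1$ and, when $1<\beta\le2$, above and bounded away from an explicit threshold. We also prove that Fan's bound survives up to a constant factor, for all $n$ and $x$, if and only if $\beta\ge3$. As an application we find the worst-case order of the large deviations of Student's $t$-statistic under conditional symmetry.

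*Keywords:* self-normalized deviations; conditionally symmetric martingales; lower bounds; Student's $t$-statistic.
*MSC:* 60E15; 60F10; 60G42.

## 1. Introduction

For real random variables $\xi_1,\dots,\xi_n$ and $\beta>1$, put
$$S_k=\sum_{i=1}^k\xi_i,\qquad V_k(\beta)=\Big(\sum_{i=1}^k|\xi_i|^\beta\Big)^{1/\beta},\qquad q=\frac{\beta}{\beta-1},$$
with the convention $0/0=0$. Since $|S_k|\le n^{1/q}V_n(\beta)$, we write levels as $x=un^{1/q}$ with $0<u\le1$. Let
$$I(u)=\tfrac{1+u}2\log(1+u)+\tfrac{1-u}2\log(1-u),\qquad B_n(\beta,x)=e^{-nI(u)}.$$
For independent symmetric summands and $\beta\ge2$, the inequality of Fan [8] reads
$$\mathbf P\Big(\max_{1\le k\le n}\frac{S_k}{V_n(\beta)}\ge x\Big)\le B_n(\beta,x).\tag{1.1}$$
For $\beta=2$ it sharpens the Gaussian bound $e^{-x^2/2}$; see Wang and Jing [13]. It is stated in [8] for all $\beta>1$, but for $\beta<2$ it fails at low levels; see Remark 2.1.

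The proof of (1.1) is a martingale argument. Independence serves to condition on all the $|\xi_i|$ at once, so that $V_n(\beta)$ becomes a constant. It is natural to ask what remains if the sequence is only *conditionally symmetric*, meaning that the law of each $\xi_k$ given $\xi_1,\dots,\xi_{k-1}$ is symmetric. Define
$$Q_n(\beta,x)=\sup\mathbf P\Big(\max_{1\le k\le n}\frac{S_k}{V_n(\beta)}\ge x\Big),$$
where the supremum is over all such sequences.

The inequalities of de la Peña [5], de la Peña, Klass and Lai [6] and Bercu and Touati [3] apply to this class. They restrict or regularize the normalizer, or include a factor depending on its size. The closest result that we know is due to Chen, Qian, Rakhlin and Zhivotovskiy [4]. For dyadic martingales they proved
$$\mathbf E\exp\{cS_n^2/V_n(2)^2\}\le ne^{c/(1-2c)},\qquad 0<c\le1/4,$$
which gives $Q_n(2,x)\le\sqrt e\,n\,e^{-x^2/4}$. They also noted that $\mathbf E[S_n^2/V_n(2)^2]$ can be of order $\log n$, so the Gaussian bound does not extend. These results determine neither the exponential rate of $Q_n$ nor its prefactor.

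We determine both, in the range (2.2) below. The prefactor is a power whose exponent varies continuously with the level, and the lower bound comes from an explicit feedback rule for $|\xi_k|$. It follows that (1.1) extends up to a constant precisely when $\beta\ge3$.

Anomalous powers are known in a different control problem, that of making a martingale end near the origin; see Gurel-Gurevich, Peres and Zeitouni [9] and Armstrong and Zeitouni [1]. For $\beta=2$, our linearized problem amounts to counting the binary strings on which a forecaster has small square loss. Its exponential rate was studied by Kalnishkan, Vovk and Vyugin [10].

Section 2 contains the statements and Section 3 the proofs.

## 2. Main results

The function
$$\kappa(u)=\frac{(1-u^2)\operatorname{artanh}u}{u}\tag{2.1}$$
decreases from $1$ to $0$ on $(0,1)$, since $\kappa(\tanh\lambda)=2\lambda/\sinh2\lambda$. Comparison of power series shows that $u\operatorname{artanh}(u)/I(u)$ increases from $2$ to $\infty$. For $1<\beta<2$, let $u_\beta$ be the point where this ratio equals $q$. For $\beta\ge2$, put $u_\beta=0$.

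**Theorem 2.1.** *Let $\beta>1$ and $\eta>0$. Assume that*
$$0<u\le1-\eta,\qquad\text{and}\qquad u\ge u_\beta+\eta\ \text{ if }\beta\le2.\tag{2.2}$$
*There are $c,C>0$, depending only on $\beta$ and $\eta$, such that for all $n\ge1$ and $x=un^{1/q}$,*
$$c\,(1+nu^2)^{\frac{\kappa(u)}{\beta-1}-\frac12}\le\frac{Q_n(\beta,x)}{B_n(\beta,x)}\le C\,(1+nu^2)^{\frac{\kappa(u)}{\beta-1}-\frac12}.\tag{2.3}$$
*The same bounds hold with $S_n$ in place of $\max_kS_k$.*

For independent signs the corresponding ratio has the classical order $(1+nu^2)^{-1/2}$; cf. Bahadur and Rao [2]. Choosing the moduli adaptively therefore gains exactly the factor $(1+nu^2)^{\kappa(u)/(\beta-1)}$ over independent signs. In our example, half of this exponent is gained at the beginning, by the rule
$$|\xi_{k+1}|=V_k(\beta)\big(uV_k(\beta)/|S_k|\big)^{1/(\beta-1)}.$$
The other half is gained at the end, by steering the ratio toward the level $x$.

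For $\beta>2$ the theorem includes moderate deviations. If $u=z/\sqrt n$ with $1\le z\le n^{1/4}$, the ratio in (2.3) is of order $z^{(3-\beta)/(\beta-1)}$. The next result covers all levels, including the endpoint.

**Theorem 2.2.** *There is an absolute constant $C$ such that, for all $\beta\ge3$, $n\ge1$ and $0<x\le n^{1/q}$,*
$$Q_n(\beta,x)\le C\,B_n(\beta,x).$$
*If $1<\beta<3$, then $Q_n(\beta,un^{1/q})/B_n(\beta,un^{1/q})\to\infty$ as $n\to\infty$, for every sufficiently small fixed $u>0$.*

Theorem 2.1 also tells us at which fixed levels (1.1) extends with no loss at all.

**Corollary 2.1.** *Fix $\beta>1$ and $u\in(u_\beta,1)$, and let $x=un^{1/q}$. If $2\kappa(u)<\beta-1$, then for all large $n$ inequality (1.1) holds for every conditionally symmetric sequence. If $2\kappa(u)>\beta-1$, it fails by a power of $n$.*

For $\beta=2$ the dividing level is $x=(0.796\ldots)\sqrt n$.

**Remark 2.1.** For $\beta<2$ and fixed $u<u_\beta$, inequality (1.1) fails by an exponential factor even under independence. Take $\lceil n(u/u_\beta)^q\rceil$ independent signs, and let the other summands be negligibly small. By Cramér's theorem, the probability in (1.1) is at least $\exp\{-nu^qI(u_\beta)/u_\beta^q+o(n)\}$, and $I(r)/r^q$ is strictly decreasing on $(0,u_\beta]$. The Jensen step in [8] needs the concavity of $t\mapsto\log\cosh(t^{1/\beta})$, which holds only for $\beta\ge2$.

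Finally, let $T_n$ be Student's statistic of $\xi_1,\dots,\xi_n$, $n\ge2$. When the sample variance vanishes, $T_n$ is $+\infty$, $-\infty$ or $0$ according to the sign of $S_n$.

**Theorem 2.3.** *Uniformly for $t$ in a compact subset of $(0,\infty)$,*
$$\sup\mathbf P\big(T_n\ge t\sqrt{n-1}\big)\asymp n^{\frac{\operatorname{arsinh}t}{t\sqrt{1+t^2}}-\frac12}\,B_n\Big(2,\ t\sqrt{\tfrac n{1+t^2}}\Big),$$
*where the supremum is over all conditionally symmetric sequences.*

The exponent changes sign at $t\approx1.317$. For fixed $t$ above this value, the bound for $T_n$ in [8] needs no independence when $n$ is large. Below it, that bound fails for conditionally symmetric sequences.

## 3. Proofs of Theorems

We linearize the normalizer by convexity, as in Shao [12], and use standard tools: change of measure, the chain rule for relative entropy, and a martingale as Lagrange multiplier.

Until the end of the proof of Theorem 2.1 we assume (2.2), and constants depend only on $\beta$ and $\eta$. Put
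$$N=nu^2,\quad\lambda=\operatorname{artanh}u,\quad\mu=\frac\lambda{qu},\quad\alpha=\frac{\kappa(u)}{\beta-1},\quad\gamma=\frac{1-\alpha}2,\quad\Psi=\mu u^2-I(u),\quad\omega=u^{2-q}.$$
Then $\lambda\asymp u$, $\mu\asymp1$, $\omega\le C$, and
$$B_n:=B_n(\beta,x)=e^{n\Psi-\mu N},\qquad \mu q(q-1)(1-u^2)=\alpha.$$
The exponent in (2.3) is $\alpha/2-\gamma$.

If $W_\ell$ is a sum of $\ell$ independent signs, then
$$\mathbf P(W_\ell\ge r\ell)\ge e^{-C(1+\ell r^2)},\qquad0\le r\le1.\tag{3.1}$$
Indeed, we may increase $r$ until $\ell r^2\ge2$ or $r=1$. For $r>1/2$, use the lower bound $2^{-\ell}$. Otherwise tilt the signs to mean $2r$. The event then has probability at least $1/2$, and the relative entropy is $\ell I(2r)\le4\ell r^2$.

### Reduction to a recursion

A conditionally symmetric sequence can be generated by drawing $|\xi_k|$ from its conditional law, using an independent uniform variable, and multiplying by a fair sign. Conditioning on the uniform variables, it suffices to treat *dyadic* sequences, in which $|\xi_k|$ is a function of the first $k-1$ signs. Let $(\mathcal F_k)$ be the filtration of the signs, and set
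$$y_k=\omega\,\big(|S_k|/V_k(\beta)\big)^q,\qquad y_0=0.$$
Hölder's inequality gives $y_k\le y_{k-1}+\omega$.

The event in (1.1) implies $\max_ky_k\ge N$, and we may set all increments to zero once $y_k\ge N$. Conversely, $y_n\ge N$ means $|S_n|/V_n(\beta)\ge x$, and $(-\xi_k)$ is also conditionally symmetric. So both suprema in Theorem 2.1 are within a factor $2$ of the supremum of $\mathbf P(y_n\ge N)$ over dyadic sequences.

When $y=y_{k-1}>0$, write $\xi_k=S_{k-1}u\sigma\varepsilon/y$. Here $\sigma=\sigma_k\ge0$ is predictable and otherwise arbitrary, and $\varepsilon=\varepsilon_k$ is a fair sign. When $y=0$, let $\varepsilon_k$ be the original sign. For $y>0$, direct computation shows that $y'=y_k$ is given by
$$y'=\frac{|y+u\sigma\varepsilon|^q}{(y+u^2\sigma^\beta)^{q-1}}=y\,\frac{|1+h\varepsilon|^q}{(1+g)^{q-1}},\qquad h=\frac{u\sigma}y,\quad g=\frac{u^2\sigma^\beta}y.\tag{3.2}$$
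The function $(a,b)\mapsto|a|^q/b^{q-1}$ is convex for $b>0$. Its tangent plane at $(y,y)$ gives
$$y'\ge y+\Delta(\sigma,\varepsilon),\qquad\text{where }\ \Delta(\sigma,\varepsilon)=qu\sigma\varepsilon-(q-1)u^2\sigma^\beta.\tag{3.3}$$

**Lemma 3.1.** *There is a constant $K\ge1$ with the following properties. Call $\sigma$ moderate if $u\sigma^{\beta-1}\le K$.*

(i) *If $\sigma$ is not moderate and $y\ge K\omega$, then $y'\le y$.*

(ii) *If $\sigma$ is moderate, then $u\sigma\le C\omega$, $g\le Kh$ and $\sigma^2\le C(1+\sigma^\beta)$. If also $y$ exceeds a suitable constant, then*
$$y'-y=\Delta(\sigma,\varepsilon)+\frac{q(q-1)}{2y}u^2\sigma^2(\varepsilon-u\sigma^{\beta-1})^2+O\Big(\frac{u^2\sigma^2}{y^2}\Big).\tag{3.4}$$

*Proof.* In case (i), $h\le g/K$ and $h^\beta=g(\omega/y)^{\beta-1}\le gK^{1-\beta}$. For large $K$ it follows that $(1+h)^\beta\le1+C(h+h^\beta)\le1+g$, so $y'\le y$.

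The first claims of (ii) follow from $\sigma\le(K/u)^{q-1}$; note that this bound is $O(1)$ when $\beta\le2$. Formula (3.4) is the Taylor expansion of (3.2). ∎

Define
$$\phi(\varrho)=\frac{I(u\varrho)}{u^2}-\mu\varrho_+^q\quad(|\varrho|\le1/u),\qquad\psi(\sigma)=\log\mathbf Ee^{\mu\Delta(\sigma,\varepsilon)}=\log\cosh(\lambda\sigma)-\frac{\lambda u}\beta\sigma^\beta.$$
Then
$$\phi(1)=-\Psi/u^2,\qquad\phi'(1)=0,\qquad w:=\phi''(1)=\frac{2\gamma}{1-u^2},\qquad\psi(1)=\Psi.$$
We shall also use $\Lambda(r)=\operatorname{artanh}(r)/(qr^{q-1})$, which satisfies
$$\mu=u^{q-2}\Lambda(u),\qquad \frac{r\Lambda'(r)}{\Lambda(r)}=\frac1{\kappa(r)}-(q-1).\tag{3.5}$$

**Lemma 3.2.** *We have $\phi(\varrho)\ge\phi(1)+c(\varrho-1)^2$. In particular $\Psi\asymp u^2$ and $\gamma\ge c$. Moreover,*
$$\psi(\sigma)\le\Psi-cu^2\times\begin{cases}(\sigma-1)^2,&|\sigma-1|\le1/2,\\ 1+\sigma^\beta,&\text{otherwise.}\end{cases}$$

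*Proof.* Let $\beta>2$, so that $q<2$. Since $\operatorname{artanh}(r)/r$ increases and is at least $1$,
$$\phi(\varrho)-\phi(1)\ge\int_1^\varrho(v-v^{q-1})\,dv\ge c(\varrho-1)^2,\qquad\varrho\ge0.$$
For $\varrho<0$, use $\phi(\varrho)\ge\phi(0)+\varrho^2/2$.

Let $\beta\le2$. The condition $u>u_\beta$ says that $\phi(1)<\phi(0)=0$. For $\varrho>0$, the derivative $\phi'(\varrho)$ has the sign of $\Lambda(u\varrho)-\Lambda(u)$. The last expression in (3.5) is strictly increasing in $r$. So if $\Lambda'(u)\le0$, we would have $\phi'>0$ on $(0,1)$, which is impossible. Hence $\Lambda'(u)>0$, and so $w>0$.

It follows that $\phi'>0$ on $(1,1/u)$, and that on $(0,1)$ the sign of $\phi'$ changes at most once, from plus to minus. Also $\phi\ge0$ on the negative axis. Thus $1$ is the unique minimum point, and it is nondegenerate. The first claim follows because $u$ ranges over a compact set.

Now put $\varrho=\tanh(\lambda\sigma)/u$. Then $\log\cosh(\lambda\sigma)=\lambda u\sigma\varrho-I(u\varrho)$, so Young's inequality gives
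$$\psi(\sigma)\le-u^2\phi(\varrho)\le\Psi-cu^2(\varrho-1)^2.$$
Here $|\varrho-1|\ge c\min(|\sigma-1|,1)$. Finally, for $\sigma$ above a constant,
$$\log\cosh(\lambda\sigma)\le\min(\lambda^2\sigma^2/2,\lambda\sigma)\le\lambda u\sigma^\beta/(2\beta).$$
These estimates prove the bound on $\psi$. ∎

The next lemma accounts for the exponent $\alpha/2$.

**Lemma 3.3.** *There is a function $F(y)\asymp e^{\mu y}(1+y)^{-\alpha/2}$ on $[0,\infty)$ such that $e^{-k\Psi}F(y_k)$ is a supermartingale for every dyadic sequence.*

*Proof.* Let $\theta=2/(2-q)=2+2/(\beta-2)$ if $\beta>2$, and $\theta=0$ otherwise. Put $f=e^H$, where
$$H(y)=\mu y-\frac\alpha2\log(y+b)+(y+b)^{-1/2}+\theta\log\frac y{y+1}.$$
The constant $b$ is chosen so that the sum of the first three terms is increasing, and $f$ is extended to $0$ by continuity. It suffices to prove the one-step inequality
$$\mathbf Ef(y')\le e^\Psi f(y)+Cu^2.\tag{3.6}$$
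Indeed, since $\Psi\ge cu^2$, we can then take $F=f+C_0$ with a large constant $C_0$.

*Large $y$.* Let $y\ge y^*$, a large constant. By Lemma 3.1(i), we may assume that $\sigma$ is moderate. Then $|y'-y|\le Cu\sigma\le C$, and
$$\mu-H'(y)=\frac\alpha{2y}+\frac1{2y^{3/2}}+O(y^{-2}),\qquad H''(y)=O(y^{-2}).$$
By (3.4), $H(y')-H(y)=\mu\Delta+\zeta$, where
$$\zeta=-(\mu-H'(y))\Delta+\frac{\mu q(q-1)}{2y}u^2\sigma^2(\varepsilon-u\sigma^{\beta-1})^2+O\Big(\frac{u^2\sigma^2}{y^2}\Big).$$
In particular $|\zeta|\le Cu\sigma/y$. Let $\widetilde{\mathbf E}$ give $\varepsilon$ the mean $\tanh(\lambda\sigma)$. Hoeffding's lemma yields
$$\log\frac{\mathbf Ef(y')}{f(y)}=\psi(\sigma)+\log\widetilde{\mathbf E}e^\zeta\le\psi(\sigma)+\widetilde{\mathbf E}\zeta+\frac{Cu^2\sigma^2}{y^2}.\tag{3.7}$$
The last two terms are $O(u^2(1+\sigma^\beta)/y)$. By Lemma 3.2, the right side is therefore at most $\Psi$ if $|\sigma-1|>1/2$.

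If $|\sigma-1|\le1/2$, then
$$\widetilde{\mathbf E}\Delta=u^2\big(1+O(|\sigma-1|)\big),\qquad\widetilde{\mathbf E}\,\sigma^2(\varepsilon-u\sigma^{\beta-1})^2=1-u^2+O(|\sigma-1|).$$
The leading terms of order $1/y$ cancel, because $\mu q(q-1)(1-u^2)=\alpha$. So the right side of (3.7) is at most
$$\Psi+u^2\Big(-c(\sigma-1)^2+\frac{C|\sigma-1|}y+\frac C{y^2}-\frac1{2y^{3/2}}\Big)\le\Psi.$$

*Bounded $y$.* Let $y<y^*$. If $\beta\le2$, then $f(y')\le C$ and $u\ge\eta$, so (3.6) holds. Let $\beta>2$, and fix a large constant $K_1\ge K$. If $y\le K_1\omega$, then $f(y')\le C\omega^\theta=Cu^2$.

If $y>K_1\omega$, we may again assume that $\sigma$ is moderate, and then $h,g\le1/2$. On bounded intervals, $f$ is $y^\theta$ times a smooth positive function, uniformly in $u$, and $yf'(y)\ge cy^\theta$. Expanding in $(h,g)$ and using $g\le Kh$, we get
$$\mathbf Ef(y')-f(y)\le y^\theta(Ch^2-cg)=u^2y^{\theta-2}(C\sigma^2-cy\sigma^\beta)\le Cu^2y^{\theta-2-2/(\beta-2)}=Cu^2.\qquad∎$$

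The next two lemmas solve the linearized problem and account for the exponent $-\gamma$. In them, $\varepsilon_k$ are independent signs, $\sigma_k\ge0$ is predictable, and $\Delta_k=\Delta(\sigma_k,\varepsilon_k)$.

**Lemma 3.4.** *For all $m\ge0$, $D\in\mathbb R$ and $(\sigma_k)$,*
$$\mathbf P\Big(\sum_{k=1}^m\Delta_k\ge D\Big)\le C(1+mu^2)^{-\gamma}e^{m\Psi-\mu D}.$$

*Proof.* Let $A$ be the event, assumed to have positive probability, and let $\widetilde{\mathbf P}=\mathbf P(\cdot\mid A)$. Put
$$r_k=u\varrho_k=\widetilde{\mathbf E}[\varepsilon_k\mid\mathcal F_{k-1}],\qquad v_k=1-r_k^2.$$
The chain rule for entropy gives $-\log\mathbf P(A)=\sum_k\widetilde{\mathbf E}I(r_k)$.

Take a small constant $\delta$, then a large constant $L$, and put $t_k=L+(m-k)u^2$. Define a $\widetilde{\mathbf P}$-martingale by $\nu_0=0$ and
$$\nu_k=\nu_{k-1}-\frac{wu}{qt_k}e_k(\varepsilon_k-r_k),\qquad e_k=\mathbf 1\{|\nu_{k-1}|\le\delta\}.$$
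Then $|\nu_k|\le2\delta$, and $\mu_k:=\mu+\nu_k\ge\mu/2$. Since $\sum_{j\le k}u^2/t_j^2\le2/t_k$, Azuma's inequality gives $\widetilde{\mathbf E}|\nu_{k-1}|^3\le Ct_k^{-3/2}$. By orthogonality of the increments and $(m-k)u^2\le t_k$,
$$\sum_{k=1}^m\widetilde{\mathbf E}\nu_{k-1}^2\le\frac{w^2}{q^2}\sum_{k=1}^m\frac{\widetilde{\mathbf E}v_k}{t_k}.\tag{3.8}$$

As $\sum_k\Delta_k\ge D$ holds $\widetilde{\mathbf P}$-almost surely,
$$\mu D\le\widetilde{\mathbf E}\Big[\mu_m\sum_k\Delta_k\Big]=\sum_k\widetilde{\mathbf E}[\mu_k\Delta_k].$$
Using $\sup_{\sigma\ge0}\{q\sigma a-(q-1)\sigma^\beta\}=a_+^q$, we eliminate $\sigma_k$:
$$\widetilde{\mathbf E}[\mu_k\Delta_k\mid\mathcal F_{k-1}]\le u^2\mu_{k-1}\Big(\varrho_k-\frac{we_kv_k}{q\mu_{k-1}t_k}\Big)_+^q.$$
Together with (3.8) and $\widetilde{\mathbf E}\nu_k=0$, this gives
$$-\log\mathbf P(A)-\mu D\ge u^2\sum_k\widetilde{\mathbf E}\Gamma_k.\tag{3.9}$$
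Here, with $\nu=\nu_{k-1}$ and the index $k$ dropped elsewhere,
$$\Gamma=\frac{I(u\varrho)}{u^2}-(\mu+\nu)\Big(\varrho-\frac{wev}{q(\mu+\nu)t}\Big)_+^q+\nu+\frac{q^2\nu^2}{2w}-\frac{wv}{2t}.$$

Put $d=\varrho-1$ and $z=|\nu|+t^{-1/2}$. We claim that
$$\Gamma\ge\phi(1)+\gamma/t-Cz^3.\tag{3.10}$$
We have $|\varrho_+^q-1|\le C(|d|+d^2)$, because either $q<2$ or $\varrho$ is bounded. For small $\delta$, Lemma 3.2 therefore gives
$$\Gamma\ge\phi(\varrho)-\nu(\varrho_+^q-1)-\frac w{2t}\ge\phi(1)+cd^2-Cz^2,$$
with constants independent of $\delta$ and $L$. This proves (3.10) if $|d|\ge C_1z$ for a suitable constant $C_1$. It also proves (3.10) if $e=0$, since then $z>\delta$.

In the remaining case $e=1$ and $|d|\le C_1z$, which is small by the choice of $\delta$ and $L$. Taylor's formula gives
$$\Gamma=\phi(1)+\frac w2\Big(d-\frac{q\nu}w\Big)^2+\frac{w(1-u^2)}{2t}+O(z^3).$$
Since $w(1-u^2)=2\gamma$, the claim follows.

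Insert (3.10) in (3.9). It remains to use
$$u^2\phi(1)=-\Psi,\qquad u^2\sum_kt_k^{-3/2}\le C,\qquad u^2\sum_kt_k^{-1}\ge\log(1+mu^2/L).\qquad∎$$

**Lemma 3.5.** *Suppose that $t_0=mu^2$ exceeds a suitable constant and $|D-t_0|\le8q\sqrt{t_0}$. Then, for some choice of $(\sigma_k)$,*
$$\mathbf P\Big(\sum_{k=1}^m\Delta_k\ge D\Big)\ge c\,t_0^{-\gamma}e^{m\Psi-\mu D}.$$

*Proof.* Fix $0<\delta\le1/4$, depending only on $\eta$, with $u(1+2\delta)\le1-\eta/2$. Fix also a large constant $L$. Put $t_k=(m-k)u^2$ and
$$p_k=\Big(D-\sum_{j\le k}\Delta_j\Big)\Big/t_k.$$
Let $m_*$ be the first $k$ with $t_k\le L$. Let $\tau$ be the first $k$ for which $k=m_*$ or $|p_k-1|>\delta$.

For $k\le\tau$ choose $\sigma_k=p_{k-1}^{1/\beta}$, and let $\widetilde{\mathbf P}$ give $\varepsilon_k$ the conditional mean $r_k=up_{k-1}^{1/q}$. Then $\Delta_k=u^2p_{k-1}+qu\sigma_k(\varepsilon_k-r_k)$, so
$$p_k-p_{k-1}=-qu\sigma_k(\varepsilon_k-r_k)/t_k.$$
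From now on $p_k$ denotes the process stopped at $\tau$. It is a $\widetilde{\mathbf P}$-martingale with $|p_k-1|\le2\delta$ and $|p_0-1|\le Ct_0^{-1/2}\le\delta/2$. Azuma's maximal inequality gives
$$\widetilde{\mathbf E}|p_k-1|^3\le Ct_k^{-3/2}\quad(k\le m_*),\qquad\widetilde{\mathbf P}(t_\tau\ge t)\le2e^{-ct}\quad(t>L).$$
In particular $\widetilde{\mathbf E}t_\tau\le C$. For $k\le\tau$ we have $\sigma_k^2(1-r_k^2)=1-u^2+O(|p_{k-1}-1|)$. Summing the conditional variances, we obtain
$$\widetilde{\mathbf E}(p_k-p_0)^2\le\frac{q^2(1-u^2)}{t_k}+Ct_k^{-3/2}\qquad(k\le m_*).$$

After time $\tau$, choose $\sigma_k=1$. The target is reached if the remaining signs have average at least $u(1+2\delta)$. By (3.1), this has $\mathbf P$-probability at least $e^{-C(1+t_\tau)}$. Change of measure on $\mathcal F_\tau$ and Jensen's inequality now give
$$-\log\mathbf P\Big(\sum_k\Delta_k\ge D\Big)\le\widetilde{\mathbf E}\sum_{k\le\tau}I(r_k)+C\le u^2\sum_{k=0}^{m_*-1}\widetilde{\mathbf E}J(p_k)+C,$$
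where $J(p)=I(up^{1/q})/u^2\ge0$.

We have $J'(1)=\mu$ and $J''(1)=w/q^2$, and $J'''$ is bounded on $[1-2\delta,1+2\delta]$. Hence
$$\widetilde{\mathbf E}J(p_k)\le J(1)+\mu(p_0-1)+\frac\gamma{t_k}+\frac C{t_0}+\frac C{t_k^{3/2}}.$$
After summation, our bound becomes
$$t_0J(1)+\mu(D-t_0)+\gamma\log t_0+C=\mu D-m\Psi+\gamma\log t_0+C.\qquad∎$$

### Proof of Theorem 2.1

If $N$ is bounded, then $B_n\asymp1$, and the result follows from (3.1). So assume that $N$ is large.

*Upper bound.* Consider a dyadic sequence stopped when $y_k\ge N$. Then $y_k\le N+C$ for all $k$. Let $A=\{y_n\ge N\}$ and $n_1=\lceil n/2\rceil$. Let $\tau$ be the first $k\in[n_1,n]$ with $y_k\le N/4$, and put $\tau=\infty$ if there is none.

If $y>N/4$ and $\sigma$ is moderate, Lemma 3.1 gives
$$y'-y\le\Delta(\sigma,\varepsilon)+C_2u^2\big(1+(q-1)\sigma^\beta\big)/N.$$
With $b=(1-C_2/N)^{q-1}$, this implies
$$b(y'-y)\le\Delta(b\sigma,\varepsilon)+C_2u^2/N.$$
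If $\sigma$ is not moderate, the last inequality holds with $0$ in place of $b\sigma$. Note that $1-b\le C/N$ and $nu^2/N=1$. Thus there is a predictable sequence $(\sigma_k')$ such that, on $A\cap\{\tau=\infty\}$,
$$\sum_{k>n_1}\Delta(\sigma_k',\varepsilon_k)\ge N-y_{n_1}-C.$$
Apply Lemma 3.4 conditionally on $\mathcal F_{n_1}$, and then Lemma 3.3:
$$\mathbf P(A,\tau=\infty)\le CN^{-\gamma}e^{(n-n_1)\Psi-\mu N}\,\mathbf Ee^{\mu y_{n_1}}\le CN^{\alpha/2-\gamma}B_n.$$

For $\tau<\infty$ we use a stronger tilt. Fix $\delta>0$ such that $(1+\delta)^q\le5/4$ and $u'=(1+\delta)u$ satisfies (2.2) with $\eta/2$. Put $\mu'=u^{q-2}\Lambda(u')$, and let $\Psi'$ be the value of $\Psi$ at $u'$.

By (3.5) and the bound $\gamma\ge c$ on $[u,u']$, we have $\mu'-\mu\ge c$. The inequality $\phi(1+\delta)\ge\phi(1)$ gives $\Psi'-\Psi\le\frac54(\mu'-\mu)u^2$. Apply Lemma 3.3 at $u'$, starting from time $\tau$. In our present scale it yields
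$$\mathbf P(A\mid\mathcal F_\tau)\le C\sqrt N\,e^{(n-\tau)\Psi'+\mu'(y_\tau-N)}\le C\sqrt N\,e^{-(\mu'-\mu)N/8}\,e^{(n-\tau)\Psi+\mu(y_\tau-N)},$$
where we used $n-\tau\le n/2$ and $y_\tau\le N/4$. Optional stopping in Lemma 3.3 at $u$ gives
$$\mathbf E[e^{\mu y_\tau-\tau\Psi};\tau<\infty]\le C\sqrt N.$$
Hence $\mathbf P(A,\tau<\infty)\le CNe^{-cN}B_n$. This proves the upper bound.

*Lower bound.* We construct the sequence in three stages. Let $L$ be a large constant, and put
$$n_0=\lceil L/u^2\rceil,\qquad\ell=\lfloor n/2\rfloor-n_0,\qquad m=\lceil n/2\rceil.$$

In the first $n_0$ steps, use $|\xi_k|=1$ until $y_k\ge L$, and zero increments afterwards. By (3.1), with probability at least $c$ this stage ends at a value $y_*\in[L,L+C]$. We condition on such an outcome and restart the time index.

In the next $\ell$ steps, use $\sigma_k=1$ (and a zero increment if $y_{k-1}=0$). Let $\widetilde{\mathbf P}$ make the $\varepsilon_k$ independent with mean $u$, so that
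$$\frac{d\widetilde{\mathbf P}}{d\mathbf P}=\exp\Big\{\mu\sum_{k\le\ell}\Delta(1,\varepsilon_k)-\ell\Psi\Big\}.$$
Put $\theta_k=y_*+ku^2$ and $M_k=qu\sum_{j\le k}(\varepsilon_j-u)$. Define $R_k$ by
$$y_k=y_*+\sum_{j\le k}\Delta(1,\varepsilon_j)+R_k=\theta_k+M_k+R_k.$$
Let $E$ be the event that
$$|M_k|\le\tfrac12\theta_k^{3/4}\ \ (k\le\ell),\qquad|M_\ell|\le4q\sqrt N,\qquad\Big|\sum_{k\le\ell}\frac{u^2\big((\varepsilon_k-u)^2-(1-u^2)\big)}{\theta_{k-1}}\Big|\le1.$$
By the Hájek–Rényi and Chebyshev inequalities, the three conditions fail with $\widetilde{\mathbf P}$-probabilities at most $CL^{-1/2}$, $1/16$ and $C/L$. So $\widetilde{\mathbf P}(E)\ge1/2$.

On $E$, induction with (3.3) gives $R_k\ge0$ and $y_k\ge\theta_k/2$. Then (3.4) gives $R_k\le C\log\theta_k$, whence $1/y_k=1/\theta_k+O(\theta_k^{-5/4})$. Using (3.4) once more,
$$\mu R_\ell=\frac{\mu q(q-1)}2\sum_{k\le\ell}\frac{u^2(\varepsilon_k-u)^2}{\theta_{k-1}}+O(1)=\frac\alpha2\log N+O(1).\tag{3.11}$$
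Also, $D=N-y_\ell$ satisfies $|D-mu^2|\le8q\sqrt{mu^2}$ on $E$.

In the last $m$ steps we freeze the scale. If $S$ is the sum at the end of the second stage, use the increments $Su\sigma_k\varepsilon_k/y_\ell$, with $(\sigma_k)$ from Lemma 3.5. By the tangent inequality used in (3.3), the final value of $y$ is
$$\frac{|y_\ell+u\sum\sigma_k\varepsilon_k|^q}{(y_\ell+u^2\sum\sigma_k^\beta)^{q-1}}\ge y_\ell+\sum_k\Delta_k.$$
The probability that it is at least $N$ is therefore at least
$$c\,\widetilde{\mathbf E}\Big[e^{\ell\Psi-\mu(y_\ell-y_*-R_\ell)}\,N^{-\gamma}e^{m\Psi-\mu(N-y_\ell)};E\Big]\ge cN^{\alpha/2-\gamma}e^{(n-n_0)\Psi-\mu N},$$
by (3.11). Since $n_0\Psi\le C$, the lower bound follows. ∎

For Theorem 2.2 we still need levels near the endpoint. Inequality (3.13) below is a variant, on a restricted range, of that of Kearns and Saul [11].

**Lemma 3.6.** *There are absolute constants $\eta_0,C>0$ such that $Q_n(2,u\sqrt n)\le Ce^{-nI(u)}$ for all $n$ and $1-\eta_0\le u\le1$.*

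*Proof.* By monotonicity in $u$, we may assume that $p=(1-u)/2$ is positive and small. For $\beta=2$ we have $\omega=1$ and $\mu=\lambda/(2u)$. With $s=u\sigma$, recursion (3.2) becomes
$$y'=y+1-\frac{y(s-\varepsilon)^2}{y+s^2}.$$
Put $z_k=\max(y_k,1)$, $l_1=0$, and $l_k=z_{k-1}+1-z_k$ for $k\ge2$. Then $l_k\ge0$. Moreover $l_k\ge1$ if $k\ge2$ and $\varepsilon_k=-1$, because $(y-s)^2/(y+s^2)\le\max(y,1)$.

Relabelling the first sign if necessary, we may assume that $\mathbf P(y_n\ge nu^2)\le2\mathbf P(A)$, where $A=\{y_n\ge nu^2,\ \varepsilon_1=1\}$. Let $\widetilde{\mathbf P}$ make the signs independent with mean $u$, and put
$$U=-\lambda\sum_k(\varepsilon_k-u),\qquad\Xi=\mu\sum_k\big((u-\varepsilon_k)^2-l_k\big).$$
Then $\mathbf P(A)=e^{-nI(u)}\widetilde{\mathbf E}[e^U;A]$. On $A$ we have $\sum_kl_k=n-z_n\le n(1-u^2)$, which gives $U\le\Xi$.

Let $a=1.1\mu$ and $\vartheta=p^{1/100}$. For small $p$, the number $a$ is large and $4a\le1.2\log(1/p)$. We claim that for $k\ge2$, with $z=z_{k-1}$,
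$$\widetilde{\mathbf E}\Big[e^{a((u-\varepsilon_k)^2-l_k)}\Big(\frac{z+1}{z+1-l_k}\Big)^\vartheta\,\Big|\,\mathcal F_{k-1}\Big]\le\Big(1+\frac1z\Big)^\vartheta.\tag{3.12}$$
The integrand decreases in $l_k\in[0,z]$, so we may replace $l_k$ by lower bounds. If $z\le8$, the bounds $0$ and $1$ above show that the left side is at most $e^{4ap^2}+2pe^{3a}\le1+3p^{1/10}$. This suffices.

If $z>8$, put $s'=\min(s,1)$. Then $l_k\ge\frac z{z+1}(s'-\varepsilon_k)^2$. For $s>1$ this follows from $z(1+s)^2/(z+s^2)\ge4z/(z+1)$. Also $\vartheta\log\frac{z+1}{z+1-l}\le al/z$ for $0\le l\le4$. So the left side of (3.12) is at most $G(1-2/z)$, where
$$G(v)=\widetilde{\mathbf E}\exp\big\{a\big((u-\varepsilon)^2-v(s'-\varepsilon)^2\big)\big\}.$$
We check that
$$G(1)\le1.\tag{3.13}$$
Let $X=(1-\varepsilon)/2$, a Bernoulli variable with mean $p$, and let $d=(u-s')/2\le1/2$. The exponent in $G(1)$ equals $4a(2d(X-p)-d^2)$. If $d\le0.4$, then
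$$\log\widetilde{\mathbf E}e^{8ad(X-p)}\le\tfrac p2(8ad)^2e^{3.2a}\le4ad^2.$$
If $d>0.4$, then $G(1)\le e^{-0.64a}+pe^{3a}\le1$. This proves (3.13).

Next, $G(3/4)\le e^{4ap^2}+pe^{13a/4}\le1+2p^{1/40}$. By convexity,
$$G(1-2/z)\le1+16p^{1/40}/z\le(1+1/z)^\vartheta,$$
and (3.12) follows.

Iterating (3.12) and using $z_n\le n$, we get $\widetilde{\mathbf E}[e^{1.1\Xi};\varepsilon_1=1]\le2n^\vartheta$. The variable $U$ lives on a lattice of span $2\lambda\ge1$, and its atoms are at most $C(1+np)^{-1/2}$. Thus $\widetilde{\mathbf E}e^{-|U|}\le C(1+np)^{-1/2}$. On $A$,
$$e^U\le e^{-|U|}+e^{1.05\Xi}e^{-0.05|U|}.$$
Hölder's inequality with exponents $22/21$ and $22$ now gives
$$\widetilde{\mathbf E}[e^U;A]\le Cn^\vartheta(1+np)^{-1/44}\le Cp^{-\vartheta}(1+np)^{\vartheta-1/44}\le C.\qquad∎$$

### Proof of Theorem 2.2

The power mean $n^{-1/\beta}V_n(\beta)$ is nondecreasing in $\beta$. For fixed $u$, therefore, $Q_n(\beta,un^{1-1/\beta})$ is nonincreasing in $\beta$, while $B_n=e^{-nI(u)}$ does not depend on $\beta$.

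Let $\beta\ge3$. For $u\ge1-\eta_0$, apply Lemma 3.6. For $u\le1-\eta_0$, apply Theorem 2.1 at $\beta=3$, where the exponent $(\kappa(u)-1)/2$ is nonpositive.

Let $\beta<3$. By monotonicity we may assume $2<\beta<3$. Since $\kappa(u)\to1$ as $u\to0$, the exponent in (2.3) is positive for all small $u$. ∎

### Proof of Theorem 2.3

By Efron's identity [7], $T_n\ge t\sqrt{n-1}$ if and only if $S_n/V_n(2)\ge u\sqrt n$, where $u=t/\sqrt{1+t^2}$. For this $u$ we have $\kappa(u)=\operatorname{arsinh}(t)/(t\sqrt{1+t^2})$. The result follows from Theorem 2.1 with $\beta=2$. ∎
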